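# Blind Detection of Low Pass Graph Signals: Unconditional Guarantees and Optimal Sampling Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, He and Wai proposed a $K$-means score detector that decides, without knowing the graph, whether signals on a stochastic block model come from a low pass filter. Their guarantee assumes a conjecture, namely that no bulk eigenvector of the normalized Laplacian is clusterable. We prove this conjecture down to the connectivity threshold, excluding only graphs whose degree variance is negligible compared with the mean degree. The optimal constant is the $K$-level quantization error of a standard Gaussian. It follows that every threshold in $(0,1-2/\pi)$ is valid, at any noise level. For bounded spectra with a constant eigengap, the number of samples drops from order $N^2\log N$ to order $N$. For Gaussian signals we also remove the eigengap condition: order $N/\theta^2$ samples suffice when the hypotheses are separated by a margin $\theta$, and no detector can improve this rate.

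## I. Introduction

Many tools of graph signal processing, such as topology learning and blind community detection, presuppose that the data are the output of a low pass graph filter. The graph is usually unknown in these tasks, so one would like to test this premise from the signals alone.

For graphs with $K\ge2$ clusters, Zhang, He and Wai [1] do so by thresholding the $K$-means score of the top $K$ sample eigenvectors. Their main result [1, Theorem 2] concerns the stochastic block model (SBM) on $N$ nodes. If the signal covariance $C_y$ has $K$th eigengap $\Delta$, it requires noise variance $O(\Delta)$ and a sample size $M$ with
$$M/\log M\ \gtrsim\ \operatorname{tr}(C_y)^2/\Delta^2. \tag{1}$$
It also assumes that every eigenvector of the graph beyond the first $K$ has $K$-means score at least an unknown constant $c_{\sf SBM}>0$. This is posed as an open problem in [1, H1] and assumed again in the follow-up work [2, H4]. As the threshold must lie below $c_{\sf SBM}$, no particular threshold was known to be valid. Our contributions are:

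- We prove the conjecture and find its optimal constant (Theorem 1, Proposition 1).
- We obtain an unconditional guarantee with explicit thresholds and no restriction on the noise. It improves (1) by a factor of order at least $\operatorname{tr}(C_y)/\beta_K$, where $\beta_K$ is the $K$th eigenvalue of $C_y$ (Theorem 2).
- For Gaussian signals we dispense with the eigengap (Theorem 3), and we prove a matching lower bound for all detectors (Theorem 4).

The closest result on eigenvectors is due to Backhausz and Szegedy [3]. They show that almost eigenvectors of random regular graphs have Gaussian entries, with a variance that may be zero; see [4] for later results on exact eigenvectors of those graphs. No-gaps and no-structure delocalization [5], [6] restrict the entries of eigenvectors of other, mainly dense, ensembles. Sup-norm bounds for sparse adjacency matrices [7], [8] are compatible with a vector of entries $\pm N^{-1/2}$, whose score is zero. None of these results gives the conjecture.

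Our proofs borrow several ideas. These are the limiting laws of action convergence [9], Gaussian comparison for optimization problems [10], the net argument for sparse vectors [11], propagation along trees [12], [13], and norm bounds from edge orientations [14]. The statistical part uses weighted perturbation theory [15], the minor method [16], and the second moment method for spiked covariances [17].

Sec. II sets up the model and Sec. III describes the eigenvectors. Sec. IV gives the sampling complexity and Sec. V gives examples. All proofs are in the appendix.

## II. Problem Statement

Fix $K\ge2$. In $G\sim{\sf SBM}(K,N,r,p)$ the nodes form $K$ blocks of equal size, and $b(i)$ is the block of node $i$. Put $q_{ij}=p+r$ if $b(i)=b(j)$, and $q_{ij}=r$ otherwise. Distinct nodes $i,j$ are joined independently with probability $q_{ij}$. Define
$$d=\sum_jq_{ij}=N\Big(\frac pK+r\Big),\qquad d_*=\sum_jq_{ij}(1-q_{ij}),\qquad {\sf snr}=\frac{(Np/K)^2}{d}.$$

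**A1.** For a fixed $\kappa\in(0,1/2]$, we have $d\ge(1+\kappa)\log N$ and $d_*\ge\kappa d$.

The range considered in [1] is $p\ge r$ and $d\ge32\log N+1$. There ${\sf snr}\ge d/(K+1)^2\to\infty$ and $d_*\ge(1-p)d/8$, so A1 excludes only $p\to1$ (see Remark 1). We write
$${\sf err}_N=N^{-1}+Ne^{-(1-\kappa/2)d}.$$
This is at most $N^{-1}+N^{-\kappa/4}$, and at most $2/N$ once $d\ge3\log N$.

Let $A$ be the adjacency matrix and $D={\rm Diag}(d_i)$ the degree matrix. Let $v_1,\dots,v_N$ be any orthonormal eigenbasis of $L_{\sf norm}=I-D^{-1/2}AD^{-1/2}$, ordered by increasing eigenvalue. The $v_\ell$ with $\ell>K$ are the *bulk* eigenvectors. We put $V_{\mathcal I}=(v_\ell)_{\ell\in\mathcal I}$ and $V_K=V_{[K]}$.

A *graph filter* is a matrix $\mathcal H=\sum_\ell h_\ell v_\ell v_\ell^\top$. When the eigenvalues are distinct, as [1] assumes, these are exactly the polynomials in $L_{\sf norm}$. The filter is *$K$-low pass* if $\eta_K:=\max_{\ell>K}|h_\ell|/\min_{\ell\le K}|h_\ell|<1$.

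Given $G$, we observe i.i.d. signals
$$y_m=\mathcal H^{J_m}x_m+w_m,\qquad m=1,\dots,M.$$
Here $x_m,w_m,J_m$ are independent, $x_m$ and $w_m$ are centered with covariances $I$ and $\sigma^2I$, and $J_m$ is uniform on $\{1,\dots,J\}$. Thus
$$C_y=\sum_\ell\gamma_\ell v_\ell v_\ell^\top,\qquad\gamma_\ell=\frac1J\sum_{\tau=1}^Jh_\ell^{2\tau}+\sigma^2.$$
Let $\beta_1\ge\dots\ge\beta_N$ be the $\gamma_\ell$ in sorted order, and put $\Delta=\beta_K-\beta_{K+1}$.

**A2.** For all $u\in\mathbb R^N$, $\|u^\top y_m\|_{\psi_2}\le L\,(u^\top C_yu)^{1/2}$.

A sub-Gaussian condition of this kind also underlies the covariance bound used in [1]. For Gaussian $x_m,w_m$ it holds with $L=O(\sqrt J)$.

**Problem 1** ([1]). Given $K$ and $y_1,\dots,y_M$, decide between $\mathcal T_0$ ($\mathcal H$ is $K$-low pass) and $\mathcal T_1$ (it is not).

## III. Detecting Low Pass Graph Signals

For a nonempty node set $S$, let $e_S$ be its indicator scaled to unit norm. The $K$-means score of a matrix $X$ with $N$ rows is
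$$\mathbb K(X)=\min_P\|(I-P)X\|_F^2,$$
where $P$ ranges over the orthogonal projectors onto ${\rm span}\{e_{S_1},\dots,e_{S_K}\}$, for partitions $S_1,\dots,S_K$ of the nodes. If $U$ and $U'$ have $K$ orthonormal columns, then $\mathbb K(U)=K-\max_P\operatorname{tr}(PUU^\top)$, and hence
$$|\mathbb K(U)-\mathbb K(U')|\le K\|UU^\top-U'U'^\top\|. \tag{2}$$

**Algorithm 1** ([1]). Compute the top $K$ eigenvectors $\widehat U$ of $\widehat C=M^{-1}\sum_my_my_m^\top$. Output $\mathcal T_0$ if $\mathbb K(\widehat U)<\delta$, and $\mathcal T_1$ otherwise.

Throughout, $\xi$ denotes a standard Gaussian variable. Its $K$-level quantization error is
$$c_K^\star=\min_{a_1,\dots,a_K}\mathbb E\min_k(\xi-a_k)^2>0.$$
For example, $c_2^\star=1-2/\pi\approx0.363$, $c_3^\star\approx0.190$ and $c_4^\star\approx0.117$ [18].

Given independent uniform signs $\chi_\ell$, $\ell>K$, let $R_\chi$ be the orthogonal map that fixes $v_1,\dots,v_K$ and sends each bulk $v_\ell$ to $\chi_\ell v_\ell$.

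**Theorem 1.** *For every $\varepsilon>0$ there is $s_0=s_0(K,\kappa,\varepsilon)$ with the following property. Assume A1 and ${\sf snr}\ge s_0$. Then, with probability at least $1-{\sf err}_N$, every eigenbasis satisfies:*

*(a) $\mathbb K(V_K)\le\varepsilon$.*

*(b) $\mathbb K(v_\ell)\ge c_K^\star-\varepsilon$ for all $\ell>K$.*

*(c) $\mathbb K(V_{\mathcal I})\ge(1-2/\pi)\,|\mathcal I\setminus[K]|-\varepsilon$ for all $\mathcal I$ of size $K$.*

*(d) If $U$ has $K$ orthonormal columns and $V_K^\top U$ is singular, then $\Pr_\chi\big[\mathbb K(R_\chi U)<(1-2/\pi)^2-\varepsilon\big]\le\varepsilon$.*

Appendix B contains the proof. Part (b) is the conjecture of [1]. Part (c) shows that the separation seen by the detector does not deteriorate with $K$, although $c_K^\star\to0$. Part (d) treats mixtures of arbitrarily many bulk eigenvectors.

The proof splits a bulk eigenvector into a Gaussian part and a part carried by a very small set. We do not show that the second part vanishes. We show that it is asymptotically orthogonal to every $e_S$, so that clustering cannot capture it.

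**Proposition 1.** *Let $(p,r)=(1/2,1/4)$. Then $\max_{\ell>K}|\mathbb K(v_\ell)-c_K^\star|\to0$ in probability. If $K=2$, also $\max_{\ell>2}|\mathbb K([v_1,v_\ell])-(1-2/\pi)|\to0$ in probability.*

This is proved in Appendix C. It shows that $c^\star_K$ is the best constant that is uniform in $p$ and $r$.

**Remark 1.** Neither condition in A1 can simply be dropped. If $d\le(1-\kappa)\log N$, there are isolated nodes with high probability and $L_{\sf norm}$ is undefined. If $p+r=1$ and $r=N^{-3/2}$, almost all nodes of a block have no outside neighbor, and every zero-sum vector on these nodes is an eigenvector. Some eigenbasis then has a bulk vector close to a coordinate vector, with score $O(1/N)$.

## IV. Finite-Sample Performance Analysis

**Filters with an eigengap.** The following result replaces [1, Theorem 2].

**Theorem 2.** *Fix $\delta\in(0,1-2/\pi)$. There are $s_0(K,\kappa,\delta)$ and $C(K,\delta,L)$ such that, under A1 and ${\sf snr}\ge s_0$, the graph has the following property with probability at least $1-{\sf err}_N$. For every filter with $\Delta>0$, every $\sigma\ge0$ and every $t\ge1$, if A2 holds and*
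$$M\ \ge\ C\,\frac{\beta_K\big(\sum_{j>K}\beta_j+t\beta_K\big)}{\Delta^2}, \tag{3}$$
*then Algorithm 1 is correct with probability at least $1-e^{-t}$.*

The proof is in Appendix D. With $t=\log M$, the error probability in the range of [1] is at most $1/M+2/N$. The right side of (3) is then at most $C\beta_K\operatorname{tr}(C_y)\Delta^{-2}\log M$, to be compared with (1). The further requirement $p(N-K)>2450K^3\delta^{-1}\log N$ of [1] is no longer needed.

For $K=2$, Proposition 1 shows that any $\delta>1-2/\pi$ fails on some filter, even with infinitely many samples.

**Filters without an eigengap.** Under $\mathcal T_1$, the gap $\Delta$ may be tiny even for a filter that is far from low pass. A more natural measure of difficulty is
$$\rho=\max_{\ell>K}\gamma_\ell\Big/\min_{\ell\le K}\gamma_\ell.$$
Hypothesis $\mathcal T_0$ holds exactly when $\rho<1$, and $\rho=\eta_K^2$ if $J=1$ and $\sigma=0$. For $\theta\in(0,1/2]$, call the model *$\theta$-separated* if $\rho\le(1+\theta)^{-1}$ or $\rho\ge1+\theta$.

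**Theorem 3.** *Let $x_m,w_m$ be Gaussian, and fix $\delta\in(0,(1-2/\pi)^2)$ and $\varepsilon>0$. There are $s_0(K,\kappa,\delta,\varepsilon)$ and $C(K,\delta,J)$ such that, under A1 and ${\sf snr}\ge s_0$, the graph has the following property with probability at least $1-{\sf err}_N$. For every $\theta$-separated model with $C_y\succ0$ and every $M\ge CN/\theta^2$, Algorithm 1 is correct with probability at least $1-\varepsilon$.*

The proof is in Appendix E. For instance, $\delta=1/8$ is valid for every $K$.

**Lower bound.** The rate $N/\theta^2$ cannot be improved by changing the detector.

**Theorem 4.** *Fix $\varepsilon>0$ and $p,r>0$ with $p+r<1$. Label the nodes uniformly at random, let $x_m,w_m$ be Gaussian, and let $J=1$ and $\sigma\le1$. There is $c=c(K,p,r,\varepsilon)>0$ such that the following holds for all large $N$ and all $\theta\in(0,1/2]$.*

*One can choose, depending on $G$, a filter satisfying $\mathcal T_0$ and a filter satisfying $\mathcal T_1$, both with $\beta_1=\beta_K=1+\theta$ and $\beta_{K+1}=\beta_N=1$, such that for $M\le cN/\theta^2$ the two error probabilities of any detector for Problem 1 sum to at least $1-\varepsilon$.*

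The proof is in Appendix F. Both models are $\theta$-separated, and (3) has order $N/\theta^2$ for them when $t\le N$. So Theorem 4 matches both upper bounds.

## V. Application Examples

**Diffusion versus sharpening.** The experiments of [1] compare $e^{-\tau L_{\sf norm}}$ with $e^{\tau L_{\sf norm}}$ on Gaussian signals. Fix $\tau,\sigma,J$ and let $p\ge r$. By Lemma 1 and (4) below, the first $K$ graph frequencies are at most $1-c$ and the others are $1+O(d^{-1/2})$. Both models are therefore $\theta$-separated for a constant $\theta$, and $O(N)$ samples suffice. In contrast, the second filter has $\Delta=O(d^{-1/2})$, so [1] needs vanishing noise and at least order $dN^2\log N$ samples.

**Sharp filters.** If $\beta_{K+1}\le\beta_K/2$, then (3) asks for $O(t+N\beta_{K+1}/\beta_K)$ samples. For a noiseless low pass filter with $J=1$, this is $O(t+N\eta_K^2)$.

**Other observation models.** Under A1, Theorem 1(b) also supplies the eigenvector hypothesis used for non-white excitation in the supplement of [1], and for partial observations in [2].

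## VI. Conclusions

The $K$-means score detector is valid without an eigenvector conjecture, has explicit thresholds, and attains the optimal sampling rate. Three limitations remain. The number $K$ is fixed, the constant $s_0$ comes from a compactness argument and is not explicit, and the lower bound is proved only for constant $p$ and $r$.

## Appendix

### A. Useful Lemmas

In Appendices A–C the parameters run along a sequence satisfying A1 with ${\sf snr}\to\infty$. Since ${\sf snr}\le d\le N$, both $d$ and $N$ diverge. An event is *likely* if it fails with probability $o(1/N)$. Constants $c,C$ may change from line to line.

Let $\mathcal Z$ be the space of vectors that are constant on each block, and $\Sigma_s$ the set of vectors with at most $s$ nonzero entries. Put
$$H=\frac{A-\mathbb EA}{\sqrt{d_*}},\qquad\alpha_i=\sum_jH_{ij}^2,\qquad T=(D/d)^{-1/2},\qquad\tilde A=\frac{TAT}{\sqrt{d_*}}=\frac d{\sqrt{d_*}}(I-L_{\sf norm}).$$
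Note that $q_{ij}\le Kd/N$ and $\mathbb EH_{ij}^2\le K/N$. The matrix $\bar A=(q_{ij})$ has range $\mathcal Z$, and its nonzero eigenvalues are at least $Np/K$. If all degrees lie in $[cd,8d]$, then in operator norm
$$\tilde A=THT+T\bar AT/\sqrt{d_*}+o(1). \tag{4}$$
The second term has range $T\mathcal Z$, and its $K$ nonzero eigenvalues are at least $\sqrt{\sf snr}/8$.

**Lemma 1.** *For some $c_0(\kappa)>0$ and large $N$, $\Pr(\min_id_i<c_0d)\le Ne^{-(1-\kappa/2)d}$. Fix $\epsilon\in(0,1)$ and $m\ge2$, and let $B_\epsilon=\{i:|d_i/d-1|>\epsilon\}$ and $B'_\epsilon=\{i:|\alpha_i-1|>\epsilon\}$. The following events are likely.*

*(i) $\max_id_i\le8d$, and hence $\max_i\alpha_i\le9/\kappa$.*

*(ii) $|B_\epsilon|,|B_\epsilon'|\le N/d^m$, and no node has more than $\epsilon d$ neighbors in $B_\epsilon$.*

*(iii) If $m\ge3/\epsilon$, every set of $s\le N/d^m$ nodes spans at most $(1+\epsilon)s+3$ edges.*

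*(iv) $\pm H\preceq(1+\epsilon)(I+{\rm Diag}(\alpha_i))+\epsilon I$. In particular, $\|H\|\le C$.*

*Proof.* The first claim and (i) are Chernoff bounds.

(ii) For a fixed set $S$ of size $s$, both $\sum_{i\in S}d_i$ and $d_*\sum_{i\in S}\alpha_i$ are sums of independent variables in $[0,2]$. So the probability that all nodes of $S$ have relative deviation above $\epsilon/2$ in the same direction is at most $2e^{-c\epsilon^2sd}$.

Take $s=\lfloor N/(2d^m)\rfloor+1$. There are at most $(2ed^m)^s$ such sets, and $sd\ge N^{1/m}/2$. This gives the size bounds. For the last claim, condition on the at most $8d$ neighbors of a node, and consider their subsets of size $\lfloor\epsilon d/2\rfloor+1$. The total failure probability is at most $N2^{8d+1}e^{-c\epsilon^3d^2}$.

(iii) We may assume $d\le N^{1/3}$, since otherwise the claim is vacuous. For large $d$, a union bound gives failure probability at most
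$$\sum_{1\le s\le N/d^m}\Big(\frac{eN}s\Big)^s\Big(\frac{eKds}N\Big)^{(1+\epsilon)s+3}\le\sum_{s\ge1}2^{-s}\Big(\frac{eKds}N\Big)^3=o(1/N).$$

(iv) We follow [19, Proposition 4.2] and [13], using two facts about the nonbacktracking matrix of $H$.

First, let a symmetric matrix have independent centered entries bounded by $1/q$, with variances at most $K/N$ and row sums of variances at most $1$, where $2\le q\le N^{1/13}K^{-1/12}$. Then its nonbacktracking spectral radius is below $1+\epsilon$, except with probability $CN^{3-cq\log(1+\epsilon)}$ [19, Theorem 2.5]. We apply this with $q=\min(\sqrt{d_*},N^{1/14})\to\infty$.

Second, a number $t$ with $t^2\ne H_{ij}^2$ for all $i,j$ is a nonbacktracking eigenvalue exactly when
$${\rm Diag}\Big(1+\sum_j\frac{H_{ij}^2}{t^2-H_{ij}^2}\Big)-\Big(\frac{tH_{ij}}{t^2-H_{ij}^2}\Big)_{i,j}$$
is singular [19, Lemma 4.1].

This matrix tends to $I$ as $|t|\to\infty$, so by continuity it is positive definite at $t=\pm(1+\epsilon)$. There the first term is at most $I+{\rm Diag}(\alpha_i)$. By the row sum bound, the second term is within $\max_i\alpha_i/\sqrt{d_*}$ of $H/t$ in norm. ∎

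**Lemma 2.** *There is $c_1>0$ such that each $\epsilon\in(0,1)$ admits $\nu>0$ for which the following is likely, for every fixed $m$. Whenever $N/d^m\le|S|\le\nu N$, the vector $u$ is supported on $S$, and $z\in\mathcal Z$,*
$$\|u\|\le1,\quad\|z\|\le1/\epsilon,\quad{\rm dist}(u,\Sigma_{|S|/\sqrt d})\ge\epsilon\quad\Longrightarrow\quad\|(Hu-z)_{S^c}\|\ge c_1\epsilon.$$

*Proof.* Fix $S,u,z$, with $s=|S|$ and with the distance at least $\epsilon/2$. Removing the $\lfloor s/\sqrt d\rfloor$ largest entries of $u$ leaves $u'$ with $\|u'\|\ge\epsilon/2$ and $\|u'\|_\infty^2\le\sqrt d/s$. Some block $\mathcal C$ has $\|u'_{\mathcal C}\|^2\ge\epsilon^2/(4K)$. Some block $\mathcal C'$ has $q_{ij}(1-q_{ij})\ge\kappa d/N$ on $\mathcal C'\times\mathcal C$.

The variables $X_i=\sqrt{d_*}(Hu-z)_i$, $i\in\mathcal C'\setminus S$, are independent. For small $\nu$ there are at least $N/(2K)$ of them. Put $\tau^2=\min(s/\sqrt d,N/d)$. Then
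$$\mathbb Ee^{-\tau^2X_i^2/2}=\mathbb Ee^{\mathrm i\tau\xi X_i}\le\mathbb E_\xi\exp\Big(-\sum_jq_{ij}(1-q_{ij})\big(1-\cos(\tau\xi u'_j)\big)\Big)\le1-\frac{c\epsilon^2\tau^2d}N.$$
The last step uses $1-\cos x\ge x^2/3$ for $|x|\le1$, on the event $1/2\le|\xi|\le1$. For small $c_1$, Markov's inequality gives
$$\Pr\big(\|(Hu-z)_{S^c}\|\le2c_1\epsilon\big)\le\exp\big(-c\epsilon^2\min(s\sqrt d,N)\big).$$

As $\|H\|\le C$, it suffices to take a union bound over $S$ and over a net of mesh $c\epsilon$ for $(u,z)$. The logarithm of the number of choices is at most $s\log(C_\epsilon N/s)$. This is $o(s\sqrt d)$ because $s\ge N/d^m$, and it is an arbitrarily small multiple of $N$ when $\nu$ is small. Finally, $s\sqrt d\ge N^{1/(2m+1)}$, so we may sum over $s$. ∎

Let $W$ be a symmetric matrix with independent centered Gaussian entries of variances $(1+\mathbf 1_{i=j})q_{ij}(1-q_{ij})/d_*$. These variances are $O(1/N)$, so $\mathbb E\|W\|\le C$, and $\|W\|\le C$ with probability tending to one.

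For each $k$, fix a countable, uniformly dense subset of $C_c^\infty([K]\times\mathbb R^{1+2k})$. A *test functional* is a function of a symmetric matrix $X$ and a vector $w$ of the form
$$F(X,w)=\min_{g\in\Gamma^N}\ \sum_{l=1}^{l_0}\Big(\frac1N\sum_i\psi_l\big(b(i),w_i,g_i,(Xg)_i\big)-a_l\Big)^2.$$
Here $\Gamma\subset\mathbb Q^k$ is finite, $g$ is viewed as an $N\times k$ matrix, the $a_l$ are rational, and the $\psi_l$ belong to the fixed subset. There are countably many test functionals. Put $\bar F(w)=\mathbb EF(W,w)$.

**Lemma 3.** *For each $F$, ${\rm Var}\,F(W,w)=O(1/N)$ uniformly in $w$. For each $F$ and $\epsilon>0$, there is $\nu>0$ such that the following is likely:*
$$|F(H,Hy)-\bar F(Hy)|\le\epsilon\quad\text{for all }y\in\Sigma_{\nu N}\text{ with }\|y\|\le\sqrt N.$$

*Proof.* Constants may depend on $F$. Let $F_g$ be the expression being minimized. Its first three derivatives in one entry $X_{ij}=X_{ji}$ are $O(1/N)$, uniformly in $g,X,w$. The variance bound follows from the Gaussian Poincaré inequality.

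Let $X^S$ be $X$ with the rows and columns in $S$ set to zero. If $|S|\le\nu N$, then
$$|F(X,w)-F(X^S,w)|\le C(1+\|X\|)\sqrt\nu. \tag{5}$$

The smoothed minimum $-(\zeta N)^{-1}\log\sum_ge^{-\zeta NF_g}$ is within $\zeta^{-1}\log|\Gamma|$ of $F$. Its third derivative in one entry is $O_\zeta(1/N)$. Replace the off-diagonal entries of $H^S$ by those of $W^S$, one at a time. The first two moments agree, so the mean of the smoothed minimum changes by at most
$$\frac{C_\zeta}N\sum_{i<j}\big(\mathbb E|H_{ij}|^3+\mathbb E|W_{ij}|^3\big)=O_\zeta(d_*^{-1/2}).$$
The diagonal of $W$ contributes $O(N^{-1/2})$. Taking $\zeta$ large and using (5), we obtain
$$|\mathbb EF(H^S,w)-\bar F(w)|\le C\sqrt\nu+o(1),$$
uniformly in $S$ and in deterministic $w$.

Now reveal the edges one at a time. The Doob martingale of $F(H^S,w)$ has increments $O(1/(N\sqrt{d_*}))$ and total conditional variance $O(1/N)$. By Freedman's inequality, a deviation of $\epsilon/4$ has probability at most $2e^{-cN}$, with $c$ independent of $\nu$.

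If $y$ is supported on $S$, then $Hy$ is independent of $H^S$, so this bound applies with $w=Hy$. Both $F$ and $\bar F$ are $O(N^{-1/2})$-Lipschitz in $w$, and $\|H\|\le C$. So it suffices to consider $\binom N{\lfloor\nu N\rfloor}(C/\epsilon)^{\nu N}$ pairs $(S,y)$. For small $\nu$, a union bound and (5) finish the proof. ∎

### B. Proof of Theorem 1

**1) Passing to a limit.** Suppose the theorem fails for some $\varepsilon$. Then, along a sequence with ${\sf snr}\to\infty$, its conclusion fails with probability above ${\sf err}_N$. With rational parameters, Lemmas 1–3 list countably many likely events. We can therefore choose deterministic graphs and eigenbases that violate the conclusion, have $\min_id_i\ge c_0d$, and satisfy each of these events for all large $N$. We shall reach a contradiction.

Fix a nonprincipal ultrafilter on the sequence. Limits are taken along it, and "for most $N$" means on one of its members. We use the usual *diagonal argument*: if every finite part of a countable list of approximate requirements can be met for most $N$, then one sequence meets them all in the limit.

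In Appendices B and C we use the inner product $N^{-1}\sum_ix_iy_i$, and rescale eigenvectors and the $e_S$ to unit norm. Lemma 2 is unaffected, by homogeneity. Let $\mathscr H$ be the Hilbert space of norm-bounded sequences of vectors, modulo those whose norm tends to zero. A bounded sequence of matrices acts on $\mathscr H$, and its norm is the limit of the norms.

Call a sequence of sets *tiny* if, for every $m$, its size is at most $N/d^m$ for most $N$. We need four subspaces:

- $\mathscr Z$ consists of the block-constant vectors.
- $\mathscr M$ is the closure of the sequences with uniformly bounded entries.
- $\mathscr S$ consists of the vectors having a representative with support of size $o(N)$.
- $\mathscr T\subset\mathscr S$ consists of those having a representative with tiny support.

The last two are closed, by the diagonal argument. Clearly $\mathscr M\perp\mathscr S$. For any $x$, the truncations $x\mathbf 1_{|x|\le R}$ have orthogonal increments, so they converge as $R\to\infty$ to some $Qx\in\mathscr M$. By Markov's inequality, $x-Qx\in\mathscr S$. Thus $\mathscr H=\mathscr M\oplus\mathscr S$, and $Q$ is the projector onto $\mathscr M$.

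The *law* of a tuple $(x^1,\dots,x^k)$ is the weak limit of the empirical distributions of $(b(i),x_i^1,\dots,x^k_i)$. It does not change when $Q$ is applied to the vectors. If $(b,X,Y)$ has the law of $(x,y)$, then truncation gives
$$\langle Qx,Qy\rangle=\mathbb EXY. \tag{6}$$
In particular, $x\in\mathscr S$ exactly when $X=0$ almost surely. Call $x$ *block Gaussian* if, given $b$, the variable $X$ is $N(0,\sigma_b^2)$ for some $\sigma_b\ge0$.

**2) Vectors on tiny sets.**

**Lemma 4.** *(a) $\mathscr T$ and $\mathscr T^\perp$ are invariant under $H$ and $T$. Moreover, $T=I$ on $\mathscr T^\perp$, and $\|THT\|\le2$ on $\mathscr H$.*

*(b) Let $v$ be a sequence of unit eigenvectors of $\tilde A$ whose eigenvalues tend to $\lambda\in[-2,2]$. Then $\langle v,e_S\rangle=0$ for every nonempty tiny $S$.*

*Proof.* (a) If $x$ is supported on a tiny set $S$, then $Ax$ has tiny support, and $\|(\mathbb EA)x\|\le Kd\sqrt{|S|/N}\,\|x\|\to0$. Hence $\mathscr T$ is invariant, and so is $\mathscr T^\perp$ by symmetry. Also $THTx=\tilde Ax$ for such $x$.

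A vector in $\mathscr T^\perp$ has no mass on the tiny sets $B_\epsilon,B'_\epsilon$. Thus $T=I$ on $\mathscr T^\perp$, and Lemma 1(iv) gives $\|H\|\le2$ there.

If there is a nonempty tiny set, then $d=N^{o(1)}$ and $d_*/d\to1$. Lemma 1(ii) then gives, uniformly in $i$,
$$\omega_i:=\sum_j\tilde A_{ij}^2=\frac d{d_*}\cdot\frac1{d_i}\sum_{j\sim i}\frac d{d_j}\to1,\qquad\text{and}\qquad\max_{i,j}\tilde A_{ij}=O(d^{-1/2}). \tag{7}$$

Let $x$ be supported on a tiny $S$. Let each edge within $S$ send at most one unit of flow to its endpoints, and let each node accept at most $1+\epsilon$. By Lemma 1(iii) and max-flow min-cut, all but at most $3$ units can be sent. Let $f_{ij}$ be the amount that the edge $\{i,j\}$ sends to $j$. Since $2\tilde A_{ij}|x_ix_j|\le\tilde A_{ij}^2x_i^2+x_j^2$,
$$|\langle x,\tilde Ax\rangle|\le\frac1N\sum_{i,j}f_{ij}\big(\tilde A_{ij}^2x_i^2+x_j^2\big)+O(d^{-1/2})\|x\|^2\le(2+\epsilon+o(1))\|x\|^2.$$
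This proves the norm bound on $\mathscr T$.

(b) We use the Euclidean norm in this part. Let $s=|S|$, and let $S_k$ be the set of nodes at distance $k$ from $S$, so that $|S_k|\le s(8d)^k$. Give each node of $S_{k+1}$ a parent in $S_k$. This defines a forest rooted at $S$.

Let $n_k$ be the number of non-forest edges that meet $S_0\cup\dots\cup S_k$. Adding their endpoints to this union gives a tiny set $S'$, which spans at least $|S'|-s+n_k$ edges. Lemma 1(iii) yields, for every $\epsilon$,
$$n_k\le s+3+\epsilon|S'|\le s+3+\epsilon\big(2s(8d)^k+n_k\big).$$
Therefore $n_0=O(s)$, and $n_k=o(sd^k)$ for each fixed $k\ge1$.

Define $x_0=e_S$. Let $x_{k+1}$ be supported on $S_{k+1}$, with $x_{k+1}(j)=\tilde A_{ij}x_k(i)$ when $i$ is the parent of $j$. Then $\|x_k\|_\infty^2=O(1/(sd^k))$. Let $\omega_i'$ be the sum of $\tilde A_{ij}^2$ over the children $j$ of $i$. We have
$$\sum_i|\omega_i-\omega'_i|\,x_k(i)^2=O\Big(\frac{|S_k|+n_k}{sd^{k+1}}\Big)\to0.$$
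As $\|x_{k+1}\|^2=\sum_i\omega_i'x_k(i)^2$, induction and (7) give $\|x_k\|\to1$ and $\|(\omega'-1)x_k\|\to0$, where the product is entrywise.

For $k\ge1$, the forest edges contribute exactly $x_{k+1}+\omega'x_{k-1}$ to $\tilde Ax_k$. The contribution $y$ of the other edges satisfies
$$\|y\|_2^2\le\|y\|_\infty\|y\|_1=O\Big(\frac{d\,n_k}{sd^{k+1}}\Big)\to0.$$
Thus $a_k=\lim\langle v,x_k\rangle$ obeys $\lambda a_k=a_{k+1}+a_{k-1}$ for $k\ge1$. The $x_k$ have disjoint supports, so $\sum_ka_k^2\le1$. Both characteristic roots of the recursion have modulus one, so its only solution tending to zero is zero. Hence $a_0=0$. ∎

**3) Vectors in $\mathscr M$.**

**Lemma 5.** *Let $g,g_1,\dots,g_k\in\mathscr M$ and $\lambda,\lambda_1,\dots,\lambda_k\in[-2,2]$.*

*(a) If $Q(Hg-\lambda g+Hy)=z$ for some $y\in\mathscr S$ and $z\in\mathscr Z$, then $Hg=\lambda g$.*

*(b) If $Hg_j=\lambda_jg_j$ for all $j$, then $\sum_jg_j$ is block Gaussian.*

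*Proof.* Take $y\in\mathscr S$, scaled so that it has a representative of norm at most one with support of size $o(N)$. Put $w=Hy$.

*Choice of $W$.* We choose realizations of $W$, with bounded norms, such that:

1. $\lim F(W,w)=\lim F(H,w)$ for every test functional $F$.
2. Every $x\in\mathscr S+\mathscr Z+\mathbb Rw$ has spectral measure $\|x\|^2\mu_{\rm sc}$ for $W$, where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$.
3. If $g'_j\in\mathscr H$ and $Wg'_j=\lambda_jg'_j$, then $\sum_jg_j'$ is block Gaussian.

It suffices to derive these properties from countably many events whose probabilities tend to one. For property 1 this is Lemma 3.

The variances in each row of $W$ sum to $1+O(1/N)$. By Wigner's moment computation, the average of $(W^m)_{ii}$ over any block converges in probability to the $m$th moment of $\mu_{\rm sc}$. Also, $W$ has the same distribution as $OWO^\top$, where $O$ is an independent block-diagonal matrix with independent Haar orthogonal blocks.

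Fix $x$ in the unit ball. The blocks of $O^\top x$ are independent and uniform on spheres. Condition on a typical $W$. By concentration on spheres, $\langle x,OW^mO^\top x\rangle$ is within $\epsilon$ of $\|x\|^2\int t^m\,d\mu_{\rm sc}$, except with probability $e^{-cN}$, where $c$ depends on $m$ and $\epsilon$. For small $\nu$, the unit ball of $\Sigma_{\nu N}+\mathcal Z+\mathbb Rw$ has a sufficiently fine net of size $e^{cN/2}$. A union bound gives property 2.

Similarly, let $\psi$ be a Lipschitz function. Its average over the entries of $Ox$ in block $b$ is within $\epsilon$ of $\mathbb E\psi(\sigma_b\xi)$, except with probability $e^{-cN}$. Here $\sigma_b^2$ is the mean square of $x$ on that block. The spectral subspace of a typical $W$ for $\bigcup_j[\lambda_j-\nu,\lambda_j+\nu]$ has dimension at most $k\nu N$, and $O$ maps it to that of $OWO^\top$. For small $\nu$, a net makes the estimate uniform over its unit ball. For every $\nu>0$, the vector $\sum_jg'_j$ has a representative in this spectral subspace. This gives property 3.

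*Transfer.* For each $\mathbf g\in\mathscr M^k$, there is $\mathbf g'\in\mathscr H^k$ such that
$$(w,\mathbf g',W\mathbf g')\ \text{ and }\ (w,\mathbf g,H\mathbf g)\ \text{ have the same law.} \tag{8}$$
Suppose first that $\mathbf g$ takes values in a finite set $\Gamma\subset\mathbb Q^k$. Given $\psi_1,\dots,\psi_{l_0}$, choose the $a_l$ close to their integrals under the second law. Then $\lim F(H,w)$ is small. By property 1, a minimizer for $F(W,w)$ nearly reproduces these integrals. The diagonal argument gives (8) with a $\Gamma$-valued $\mathbf g'$, which therefore has the same norm as $\mathbf g$. Such $\mathbf g$ are dense in $\mathscr M^k$ and $H$ is bounded, so a second diagonal argument gives the general case.

*Conclusion.* Suppose $(W-\lambda)g'=x\in\mathscr S+\mathscr Z+\mathbb Rw$. By property 2,
$$\|g'\|^2\ge\|x\|^2\int(t-\lambda)^{-2}\,d\mu_{\rm sc}(t).$$
The integral diverges for every $\lambda\in[-2,2]$, including the endpoints. Thus
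$$(W-\lambda)g'\in\mathscr S+\mathscr Z+\mathbb Rw\quad\Longrightarrow\quad Wg'=\lambda g'. \tag{9}$$

In (a), the hypothesis depends only on the law of $(w,g,Hg)$. So (8) gives $(W-\lambda)g'\in z-w+\mathscr S$. By (9) the left side vanishes. Hence $Qw=z$, and $QHg=\lambda g$.

Now repeat the construction with an arbitrary $y_1\in\mathscr S$ and $w_1=Hy_1$. This time $(W-\lambda)g'\in\mathscr S$, so $Wg'=\lambda g'$. The spectral measure of $Qw_1$ has no atoms, so $g'\perp Qw_1$. By (6) and (8), $\langle Hg,y_1\rangle=\langle g,Qw_1\rangle=0$. Thus $Hg\in\mathscr M$, and $Hg=QHg=\lambda g$.

For (b), take $y=0$. By (8) and (9), $Wg_j'=\lambda_jg'_j$ for each $j$, and property 3 applies. ∎

**4) Structure of the eigenvectors.** By (4), Lemma 4(a) and Weyl's inequality, the top $K$ eigenvalues of $\tilde A$ diverge, and all the others have limits in $[-2,2]$. Dividing the eigenvalue equation by the eigenvalue shows that $v_1,\dots,v_K\in T\mathscr Z=\mathscr Z$. They therefore form a basis of $\mathscr Z$, which proves (a) in the limit.

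Let $v$ be any sequence of bulk eigenvectors, with limiting eigenvalue $\lambda$. By (4), $THTv-\lambda v=z$ for some $z\in\mathscr Z$. Write $v=g+u+t$ with $g\in\mathscr M$, $u\in\mathscr S\cap\mathscr T^\perp$ and $t\in\mathscr T$. Projecting onto $\mathscr T^\perp$ gives $(H-\lambda)(g+u)=z$. Lemma 5(a) yields $Hg=\lambda g$, and consequently $Hu-z=\lambda u$.

Fix $m$, and represent $u$ on a set $S$ of size $o(N)$. Then $(Hu-z)_{S^c}\to0$. If $|S|\ge N/d^m$ for most $N$, Lemma 2 shows that $u$ has another representative, with support of size at most $|S|/\sqrt d$. After at most $2m$ repetitions, the support has size below $N/d^m$. As $m$ is arbitrary, $u\in\mathscr T$, and so $u=0$.

Finally, let $S$ be any sequence of nonempty sets. If $S$ is tiny, then $\langle t,e_S\rangle=\langle v,e_S\rangle=0$ by Lemma 4(b). If it is not, every tiny set has size $o(|S|)$, so $e_S\perp\mathscr T$. Together with Lemma 5(b), this shows that every finite linear combination $x$ of bulk eigenvectors satisfies
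$$x=g+t,\qquad g=Qx\ \text{ is block Gaussian},\qquad\langle t,e_S\rangle=0\ \text{ for all }S. \tag{10}$$
Property (10) is preserved under limits in $\mathscr H$.

**5) Parts (b) and (c).** Let $v=g+t$ be a bulk eigenvector, and let $P$ be any sequence of partition projectors. Since $Pt=0$,
$$\|(I-P)v\|^2=1-\|Pg\|^2=\|t\|^2+\|g-Pg\|^2.$$
In the law of $(g,Pg)$, the last variable takes at most $K$ values. Conditioning on the block and using (6), we get $\|g-Pg\|^2\ge c_K^\star\|g\|^2$. As $c^\star_K\le1$, this proves (b) in the limit.

For (c) we need a Gaussian inequality. If $E$ is an event of probability $f$, then
$$(\mathbb E\,\xi\mathbf 1_E)^2\le\tfrac2\pi f(1-f). \tag{11}$$
Indeed, the left side is largest for a half-line $\{\xi>a\}$, where it equals $e^{-a^2}/(2\pi)$. The square $[-|a|,|a|]^2$ lies in the disk of radius $\sqrt2|a|$. Comparing their Gaussian measures gives $(1-2f)^2\le1-e^{-a^2}$, which is (11).

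Let $\tau_S$ be the squared norm of the projection of $e_S$ onto $\mathscr Z$. We claim that any $x$ satisfying (10) obeys, with $\varrho=2/\pi$,
$$\langle x,e_S\rangle^2\le\varrho\,(1-\tau_S)\|x\|^2\quad\text{for all }S. \tag{12}$$
If $|S|=o(N)$, the left side is zero. Otherwise, let $f_b$ be the limiting density of $S$ in block $b$. By (11) and Cauchy–Schwarz,
$$\langle g,\mathbf 1_S\rangle^2\le\frac2\pi\|g\|^2\cdot\frac1K\sum_bf_b(1-f_b)=\frac2\pi\|g\|^2(1-\tau_S)\|\mathbf 1_S\|^2.$$
This proves the claim.

Now suppose that ${\rm span}\,U\subset\mathscr Z'\oplus\mathscr B$. Here $\mathscr Z'\subset\mathscr Z$ has dimension $K-j$, and $\mathscr B\perp\mathscr Z$ is a finite-dimensional space on which (12) holds with some $\varrho\le1$. For a partition, put $\tau=\sum_k\tau_{S_k}$. Then
$$\operatorname{tr}(PUU^\top)\le\min(\tau,K-j)+\varrho(K-\tau)\le K-(1-\varrho)j. \tag{13}$$
Thus $\lim\mathbb K(U)\ge(1-\varrho)j$. Taking $U=V_{\mathcal I}$ and $\varrho=2/\pi$ proves (c) in the limit.

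**6) Part (d).** Suppose that $U$ violates (d) for most $N$. Let $a_\ell\in\mathbb R^K$ list the coefficients of $v_\ell$ in the columns of $U$. Order the bulk indices by decreasing $\|a_\ell\|$. Call the first $m_N$ of them the head, and the rest the tail.

Choose $m_N\to\infty$ so slowly that the limit of $\sum\|a_\ell\|^2$ over the ranks from $m$ to $m_N$ tends to zero as $m\to\infty$. On the tail, $\max_\ell\|a_\ell\|\le\sqrt{K/m_N}\to0$. Fix the head signs so that the event in (d) still has conditional probability above $\varepsilon$.

For $a\in\mathbb Q^K$, put $c_\ell=a_\ell^\top a$. The bulk component of $R_\chi Ua$ is $x=x'+x''$, where $x'$ and $x''$ are the sums of $\chi_\ell c_\ell v_\ell$ over the head and the tail. By the choice of $m_N$, the vector $x'$ is a limit of finite combinations, so $x'=g+t$ as in (10).

*The tail concentrates.* Let $\psi_i$ be functions whose derivatives are uniformly Lipschitz and uniformly bounded at zero. Flipping a tail sign $\chi_\ell$ changes $N^{-1}\sum_i\psi_i(x''_i)$ by $\pm2c_\ell\langle\psi'(x''),v_\ell\rangle+O(c_\ell^2)$. By the Efron–Stein and Bessel inequalities, this average has variance $O(\max_{\rm tail}c_\ell^2)\to0$.

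We may therefore choose tail signs, within the event in (d), for which countably many such averages agree in the limit with their means. Taking $\psi_i(x)=x_+^2$ and using symmetry gives
$$\|x''_+\|^2=\|x''_-\|^2=\tfrac12\|x''\|^2. \tag{14}$$

*The tail is conditionally Gaussian.* Apply (10) to the sets $\{i:\pm v_\ell(i)>R\}$. It shows that $R^2\,\#\{i:|v_\ell(i)|>R\}=o(N)$, uniformly in $\ell>K$ and $R\ge R_N$, whenever $R_N\to\infty$. Take $R=\epsilon/|c_\ell|$ and sum over the tail. It follows that, at all but $o(N)$ nodes, every tail term satisfies $|c_\ell v_\ell(i)|\le\epsilon$.

Put $s_i^2=\sum_{\rm tail}c_\ell^2v_\ell(i)^2$. At those nodes, Lindeberg replacement gives $|\mathbb E\psi(x_i'')-\mathbb E\psi(s_i\xi)|\le C_\psi\epsilon s_i^2$ for smooth compactly supported $\psi$. Include the functions $\psi(b(i),g_i,\cdot)$, for a countable dense set of $\psi$, among the averages above. Then $(g,x'')$ has the law of $(b,X,Y\xi)$, where $\xi$ is independent of $(b,X,Y)$ and $\mathbb EY^2\le\|x''\|^2$.

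*Verification of (12) with $\varrho=1-(1-2/\pi)^2$.* If $|S|=o(N)$, then $\tau_S=0$ and $\langle x',e_S\rangle=0$. So (14) suffices, because $\varrho>1/2$.

Otherwise, realize the limit of $\mathbf 1_S$ as an event $E$ on the same space as $(b,X,Y,\xi)$. Put
$$f_0=\Pr(E\mid b),\quad f_1=\Pr(E\mid b,X,Y),\quad u_0=\mathbb Ef_0(1-f_0),\quad u_1=\mathbb E(f_1-f_0)^2.$$
Then $\mathbb Ef_1(1-f_1)=u_0-u_1$ and $\mathbb EX\mathbf 1_E=\mathbb EX(f_1-f_0)$. Applying (11) conditionally, we obtain
$$(\mathbb EX\mathbf 1_E)^2\le\|g\|^2\min\big(u_1,\tfrac2\pi u_0\big),\qquad(\mathbb EY\xi\mathbf 1_E)^2\le\tfrac2\pi\|x''\|^2(u_0-u_1).$$
Since $\|g\|^2+\|x''\|^2\le\|x\|^2$, Cauchy–Schwarz gives
$$\langle x,\mathbf 1_S\rangle^2\le\|x\|^2\Big[\min\big(u_1,\tfrac2\pi u_0\big)+\tfrac2\pi(u_0-u_1)\Big]\le\varrho\,u_0\|x\|^2.$$
This is (12), because $u_0=(1-\tau_S)\|\mathbf 1_S\|^2$. By continuity it holds for all $a\in\mathbb R^K$.

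As $V_K^\top U$ is singular, (13) applies with $j=1$. It gives $\lim\mathbb K(R_\chi U)\ge(1-2/\pi)^2$, contrary to the choice of signs.

One of (a)–(d) had to fail by $\varepsilon$ for most $N$, and we have excluded each. ∎

### C. Proof of Proposition 1

We argue by contradiction as in Appendix B, adding the likely event that $G$ is connected. Here $d\asymp N$, so $\mathscr T=\{0\}$ and every bulk eigenvector $v$ lies in $\mathscr M$.

All the numbers $q_{ij}(1-q_{ij})$ equal $3/16$, so $W$ is invariant under the full orthogonal group. Taking $O$ Haar on that group in Lemma 5 shows that all the $\sigma_b$ are equal. By (6), the law of $v$ is standard Gaussian. Rounding its entries to an optimal $K$-point quantizer costs $c_K^\star$ in the limit, which matches Theorem 1(b).

For $K=2$, the vector $v_1\propto D^{1/2}\mathbf 1$ is constant in $\mathscr H$. It therefore adds nothing to the cost of any partition. ∎

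### D. Proof of Theorem 2

We use the following consequence of [20, Theorem 9]. Let i.i.d. centered vectors with covariance $\Sigma$ satisfy A2, and let $B\ge\max(1,\|\Sigma\|)$ and $t\ge1$. With probability at least $1-e^{-t}$, their sample covariance satisfies
$$\|\widehat\Sigma-\Sigma\|\le C_L(\sqrt x+x),\qquad x=B(\operatorname{tr}\Sigma+tB)/M. \tag{15}$$

Put $X=C_y-\frac12(\beta_K+\beta_{K+1})I$ and $\widehat X=X+\widehat C-C_y$. The vectors $|X|^{-1/2}y_m$ satisfy A2, and their covariance obeys
$$\|\Sigma\|\le B:=\frac{2\beta_K}\Delta,\qquad\operatorname{tr}\Sigma\le KB+\frac2\Delta\sum_{j>K}\beta_j.$$
Fix $\epsilon\in(0,1/2]$. If the constant in (3) is large enough, then with probability at least $1-e^{-t}$,
$$\widehat X=X+|X|^{1/2}E|X|^{1/2},\qquad\|E\|\le\epsilon.$$
In particular, $\widehat X$ is invertible.

Write $Y_s=|X|^{1/2}(X-\mathrm is)^{-1}$ for real $s$. Then $\|Y_s|X|^{1/2}\|\le1$, and
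$$(\widehat X-\mathrm is)^{-1}-(X-\mathrm is)^{-1}=-Y_sE\big(I+Y_s|X|^{1/2}E\big)^{-1}Y_s.$$
Moreover, ${\rm sign}(X)=\pi^{-1}\,{\rm p.v.}\!\int(X-\mathrm is)^{-1}ds$ and $\int\|Y_su\|^2ds=\pi\|u\|^2$. Cauchy–Schwarz gives
$$\|{\rm sign}(\widehat X)-{\rm sign}(X)\|\le\frac\epsilon{1-\epsilon}.$$

The positive spectral projectors of $X$ and $\widehat X$ thus differ by at most $\epsilon$, and both have rank $K$. They are $V_{\mathcal I}V_{\mathcal I}^\top$ and $\widehat U\widehat U^\top$, where $\mathcal I$ indexes the $K$ largest $\gamma_\ell$. By (2), $|\mathbb K(\widehat U)-\mathbb K(V_{\mathcal I})|\le K\epsilon$.

We have $\mathcal I=[K]$ exactly under $\mathcal T_0$. Choose $(K+1)\epsilon<\min(\delta,1-2/\pi-\delta)$, and apply Theorem 1(a),(c) with $\varepsilon=\epsilon$. ∎

### E. Proof of Theorem 3

*1) Under $\mathcal T_0$.* Here $\Delta\ge\theta\beta_K/(1+\theta)$, so Theorem 2 with $t=N$ applies.

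*2) Under $\mathcal T_1$.* Fix a small $\epsilon$, depending on $K$ and $\delta$. Apply (15) to $C_y^{-1/2}y_m$ with $t=N$. If $C$ is large, then with probability at least $1-e^{-N}$,
$$E=\widehat C^{-1/2}(\widehat C-C_y)C_y^{-1/2}\quad\text{satisfies}\quad\|E\|\le\epsilon\theta/3.$$
For the eigenpairs $(\hat\beta_j,\hat u_j)$ of $\widehat C$,
$$(\hat\beta_j-\gamma_\ell)\,\hat u_j^\top v_\ell=(\hat\beta_j\gamma_\ell)^{1/2}\,\hat u_j^\top Ev_\ell.$$
If $\hat\beta_j$ and $\gamma_\ell$ differ by a factor of at least $\sqrt{1+\theta}$, then $|\hat\beta_j-\gamma_\ell|\ge(\theta/3)(\hat\beta_j\gamma_\ell)^{1/2}$. So the projection of $v_\ell$ onto the span of all such $\hat u_j$ has norm at most $\epsilon$.

Choose $k\le K<\ell$ with $\gamma_\ell\ge(1+\theta)\gamma_k$. If $\hat\beta_K\ge\gamma_\ell/\sqrt{1+\theta}$, then $\|\widehat U^\top v_k\|\le\epsilon$. Otherwise, $v_\ell$ is within $\epsilon$ of ${\rm span}\,\widehat U$. In both cases the square matrix $V_K^\top\widehat U$ has a singular value at most $\epsilon$.

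Take a unit vector $z\in{\rm span}\,V_K$ with $\|\widehat U^\top z\|\le\epsilon$, and orthonormalize $(I-zz^\top)\widehat U$ to obtain $U$. Then $V_K^\top U$ is singular, and $\|UU^\top-\widehat U\widehat U^\top\|\le\epsilon$.

The Gaussian model is invariant under $R_\chi$, and $\widehat C$ has distinct eigenvalues almost surely. Hence $\mathbb K(\widehat U)$ has the same distribution as $\mathbb K(R_\chi\widehat U)$, with independent signs. Apply Theorem 1(d) with parameter $\min(\epsilon,\varepsilon/2)$, and use (2). With probability at least $1-\varepsilon/2-e^{-N}$,
$$\mathbb K(\widehat U)\ge(1-2/\pi)^2-(K+1)\epsilon>\delta.$$
Since $N\ge{\sf snr}\ge s_0$, we may assume $e^{-N}\le\varepsilon/2$. ∎

### F. Proof of Theorem 4

Norms are Euclidean, and constants may depend on $K,p,r,\varepsilon$.

**1) Eigenvectors with small $\ell^4$ norm.** Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\mathcal A=I-L_{\sf norm}$. Let $\mathcal E$ be the event that $G$ is connected, all degrees are at least $cN$, $\mu_K\ge c$, and $|\mu_\ell|\le CN^{-1/2}$ for $\ell>K$. Connectivity is standard here, so Lemma 1 and (4) give $\Pr(\mathcal E)\to1$.

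On $\mathcal E$, the rows of $\mathcal A$ have norm $O(N^{-1/2})$. Hence $\|v_k\|_\infty=O(N^{-1/2})$ for $k\le K$.

Call $\ell>K$ *regular* if $\mu_\ell-\mu_{\ell+k}\le C'kN^{-3/2}$ for all $1\le k\le N-\ell$. The other bulk indices can be covered greedily by disjoint intervals $[\ell,\ell+k)$ that violate this bound. Since $\mu_{K+1}-\mu_N=O(N^{-1/2})$, their number is at most $N/8$ for large $C'$.

Fix a node $i$. Let $a$ be the $i$th column of $A$ without its $i$th entry. Let $D'$ and $\mathcal A'$ be the degree and normalized adjacency matrices of $G-i$. Deleting row and column $i$ from $\mathcal A$ leaves $\Theta\mathcal A'\Theta$, where $\Theta={\rm Diag}\big((D'_{jj}/d_j)^{1/2}\big)=I+O(1/N)$.

By interlacing and Ostrowski's theorem, the eigenvalues of $\mathcal A'$ with indices $\ell,\dots,\ell+k-1$ are within $CkN^{-3/2}$ of $\mu_\ell$ when $\ell$ is regular. Let $\Pi$ project onto their eigenvectors. With $v'$ denoting $v_\ell$ without its $i$th entry, the eigenvalue equation reads
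$$(\mathcal A'-\mu_\ell)\Theta v'+d_i^{-1/2}v_\ell(i)\,D'^{-1/2}a=\mu_\ell(\Theta^{-1}-\Theta)v'.$$
The right side has norm $O(N^{-3/2})$. Applying $\Pi$ gives
$$|v_\ell(i)|\,Y\le CkN^{-1/2},\qquad Y=\|\Pi(D'/N)^{-1/2}a\|.$$

Condition on $G-i$, with degrees at least $cN-1$. Then $Y$ is a convex $O(1)$-Lipschitz function of the independent entries of $a$, and $\mathbb EY^2\ge ck$. Talagrand's convex concentration inequality gives $\Pr(Y^2\le c'k)\le Ce^{-c'k}$. Hence, for $K<\ell\le N/2$ and $1\le k\le N/2$,
$$\Pr\big(\mathcal E,\ \ell\text{ regular},\ Nv_\ell(i)^2>Ck\big)\le Ce^{-c'k}.$$
Since $Nv_\ell(i)^2\le N$ always, it follows that $\mathbb E\big[\mathbf 1_{\mathcal E}\sum_{\ell\le N/2\text{ regular}}\|v_\ell\|_4^4\big]\le C$. On $\mathcal E$, this sum has at least $N/4$ terms.

Also, with $e=N^{-1/2}\mathbf 1$ and $v_1\propto D^{1/2}\mathbf 1$, we have $\|v_1-e\|^2\le4N^{-1}\sum_i(d_i/d-1)^2$. The right side has mean $O(1/N)$.

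By Markov's inequality, with probability at least $1-\varepsilon/2$ there are distinct bulk indices $\ell_2,\dots,\ell_K$ such that
$$\|v_1-e\|^2\le C/N,\qquad\|v_\ell\|_4^4\le C/N\quad\text{for all }\ell\in\mathcal I_0\cup\mathcal I_1. \tag{16}$$
Here $\mathcal I_0=[K]$ and $\mathcal I_1=\{1,\ell_2,\dots,\ell_K\}$. If (16) cannot be met, choose the bulk indices arbitrarily. Under $\mathcal T_j$, use the filter with $h_\ell^2=1-\sigma^2+\theta\mathbf 1\{\ell\in\mathcal I_j\}$.

**2) The two models are indistinguishable.** Condition on a graph satisfying (16), before its nodes are relabeled by a uniform permutation matrix $\Pi$. Let $U=V_{\mathcal I_j}$. Given $\Pi$, the samples are i.i.d. $N(0,I+\theta\Pi UU^\top\Pi^\top)$. It suffices to show that, for both $j$, their joint law is within $\varepsilon/4$ in total variation of $\mathbb P_*=N(0,I+\theta ee^\top)^{\otimes M}$.

Rotate $v_1$ to $e$ in the plane they span. This turns $U$ into $U'=[e,V']$ with $\|U-U'\|_F^2=O(1/N)$. The columns of $V'$ sum to zero and still satisfy the $\ell^4$ bound in (16). For each $\Pi$, the Kullback–Leibler divergence between the sample laws for $U$ and $U'$ is
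$$\frac{M\theta^2}{4(1+\theta)}\|UU^\top-U'U'^\top\|_F^2=O(M\theta^2/N).$$
By Pinsker's inequality, we may replace $U$ by $U'$ when $c$ is small.

Let $\mathbb P'$ be the resulting mixture over $\Pi$, and put $B=V'^\top\Pi V'$. A Gaussian integral, as in [17], gives
$$1+\chi^2(\mathbb P'\,\|\,\mathbb P_*)=\mathbb E\det(I-\theta^2B^\top B)^{-M/2}\le\mathbb E\exp\big(M\theta^2\|B\|_F^2\big). \tag{17}$$

Each entry of $B$ has the form $Z=\sum_iu_iu'_{\pi(i)}$, where $u,u'$ are columns of $V'$ and $\pi$ is a uniform permutation. Obtain $Z'$ by swapping the values of $\pi$ at two independent uniform positions. The two permutations form an exchangeable pair, and $\mathbb E[\frac N2(Z-Z')\mid\pi]=Z$. Moreover, by Cauchy–Schwarz,
$$\frac N4\mathbb E[(Z-Z')^2\mid\pi]=\frac1{4N}\sum_{i,j}(u_i-u_j)^2(u'_{\pi(i)}-u'_{\pi(j)})^2\le4\|u\|_4^2\|u'\|_4^2\le\frac CN.$$
In this setting, [21, Theorem 1.5] turns a bound $C/N$ on the left side into $\Pr(|Z|\ge t)\le2e^{-Nt^2/(2C)}$.

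By Hölder's inequality over the $(K-1)^2$ entries of $B$, the right side of (17) is $1+O(M\theta^2/N)$ when $M\theta^2/N$ is small. Taking $c$ small enough gives the required total variation bound. ∎
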